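\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dg}{dg}
\DeclareMathOperator{\off}{off}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\begin{document}

\title{When Can Network Dependence Be Detected in Latent Factor Models? A Convex Hull Criterion and an Optimal CD Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pesaran and Xie (2021) propose a bias-corrected CD test, CD$^{*}$, for network dependence in the errors of a latent factor model, and derive its power against a given network. In applications the network is unknown. This paper determines when, and at what rate, one can detect every non-negative row-normalized network with bounded column sums. The answer depends on the position of the origin relative to the convex hull of the factor loadings. If the origin is an interior point, the minimax rate for the spillover coefficient is $T^{-1/2}$. We find the exact maximin power and a weighted CD test that attains it, whereas CD$^{*}$ can have power equal to its size. If the origin is a boundary point, the rate is $T^{-1/(4+2\beta)}$, where $\beta$ measures how scarce the loadings are near the boundary. If the origin is outside the hull, as with time effects or a market factor, some networks of fixed strength are observationally equivalent to the null. In that case the minimax rate for networks with at most $d\geq\ln n$ links per unit is $\sqrt{d/T}$. A single test attains all these rates, under unknown heteroskedasticity and non-Gaussian errors.
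\end{abstract}

\section{Introduction}

Panels with large cross section ($n$) and time ($T$) dimensions are often analyzed in two stages. Common factors are removed first, and any dependence that remains is attributed to a spatial or network structure. See Chudik et al.\ (2011) and Bailey et al.\ (2016). The second stage is usually justified by the CD test of Pesaran (2021). Juodis and Reese (2022) find that this test over-rejects once latent factors have been estimated. Pesaran and Xie (2021), henceforth PX, correct the bias and compute the local power of the resulting CD$^{*}$ test. For a connection matrix $W$ and a spillover coefficient $\lambda=c_\lambda T^{-1/2}$, the mean of $CD^{*}$ shifts by
\begin{equation}
\sqrt{2}\,c_\lambda\,a_n'Wa_n/a_n'a_n, \label{px}
\end{equation}
where the vector $a_n$ is determined by the loadings and the error variances.

The attraction of CD tests is that $W$ need not be specified. Without factors $a_n$ is a vector of ones, and (\ref{px}) takes the same positive value for every row-normalized network. With factors $a_n$ can have zero or negative elements, and (\ref{px}) can vanish. An investigator who fails to reject therefore needs to know whether a network could have been missed, and whether a better test would have found it.

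In this paper we answer both questions. We consider all non-negative row-normalized networks with bounded column sums and at most $d$ links per unit, where $\ln n\leq d\leq n$. We ask for the smallest $\lambda$ at which one test detects all of them when $n$ and $T$ are of the same order. Let $\mathcal C$ be the convex hull of the loadings. Our main result, Theorem \ref{th:rates}, gives the following minimax rates.
\begin{center}
\begin{tabular}{lcc}
\hline\hline
Position of the origin & All networks & At most $d$ links per unit\\ \hline
Interior of $\mathcal C$ & $T^{-1/2}$ & $T^{-1/2}$\\
Boundary of $\mathcal C$, order $\beta$ & $T^{-1/(4+2\beta)}$ & $\min\{T^{-1/(4+2\beta)},\sqrt{d/T}\}$\\
Outside $\mathcal C$ & not detectable & $\sqrt{d/T}$\\ \hline
\end{tabular}
\end{center}
In the first case we also obtain the exact maximin power and a test that attains it.

The three cases have a simple origin. Suppose the errors are $(I_n+\lambda W)\varepsilon_t$, and let $a$ be a portfolio of units with no exposure to the factors. Its variance is
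\[
\|a\|^2+2\lambda\,a'Wa+\lambda^2\|W'a\|^2 .
\]
In the interior case $a$ can be chosen strictly positive, and the linear term is positive for every network. On the boundary $a$ can at best be non-negative. A network can then remove the linear term but not the quadratic one, since $\|W'a\|^2\geq(\sum_ia_i)^2/n$. Outside the hull no non-negative portfolio is factor neutral. We show that a network can then be absorbed exactly into the loadings and variances, and that it stays hidden when it is thinned at random to $d\gg\lambda^2T$ links per unit.

For models without factors, Arias-Castro et al.\ (2015) study minimax detection of positive correlations, including a sum test whose power does not depend on where the correlations are. Chen et al.\ (2010), Cai and Ma (2013) and Hansen et al.\ (2026) analyze Frobenius norm tests, and our rate $\sqrt{d/T}$ is the factor model counterpart of the separation rate of Cai and Ma. Park and Jung (2026) find that sign restrictions on covariances can make testing easier in dependency graph models with unknown means. For a \emph{known} network, Manski (1993) and Martellosio (2022) show how regressors and fixed effects can destroy identification. Unknown networks in panel regressions are considered by de Paula et al.\ (2019), Boot and Juodis (2026) and Cai et al.\ (2026). To our knowledge the convex hull criterion, the intermediate rates and the maximin power under latent factors are new.

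Section \ref{s:model} presents the model. Section \ref{s:cd} introduces weighted CD tests. Section \ref{s:opt} derives the optimal weights, and Section \ref{s:rates} the detection rates. Section \ref{s:ex} gives examples and Section \ref{s:con} concludes. The main results are proved in the Appendix, using lemmas collected in a supplement at the end.

\textbf{Notations:} For a matrix $A$, $\|A\|$, $\|A\|_F$ and $\|A\|_*$ are the spectral, Frobenius and nuclear norms, and $\|A\|_{S}=\|AA'\|_F^{1/2}$ is the Schatten 4-norm. $\|A\|_1$ and $\|A\|_\infty$ are the largest absolute column and row sums, and $\|A\|_{\max}$ is the largest absolute element. $\dg(A)$ is the diagonal part of $A$ and $\off(A)=A-\dg(A)$. $\iota$ is a vector of ones and $x_+=\max(x,0)$. $\Phi$ is the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$ for $0<\alpha<1/2$. The letters $c$ and $C$ stand for positive constants that may change from line to line. All limits are taken as $n,T\to\infty$ with $n/T\to\kappa\in(0,\infty)$, and w.p.a.1 means with probability approaching one.

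\section{The latent factor model}\label{s:model}

The $n\times1$ vectors $y_t$ are generated by
\begin{equation}
y_t=\Gamma f_t+u_t,\qquad u_t=DG\varepsilon_t,\qquad G=g(\lambda W),\qquad t=1,\ldots,T. \label{model}
\end{equation}
Here $f_t$ is an $m\times1$ vector of latent factors, $\Gamma=(\gamma_1,\ldots,\gamma_n)'$ contains the loadings, and $D=\mathrm{diag}(\sigma_1,\ldots,\sigma_n)$. The function $g(z)=\sum_{j\geq0}g_jz^j$ satisfies $g_0=g_1=1$ and $0\leq g_j\leq1$. The choice $g(z)=1+z$ gives the errors in the theory of PX, and $g(z)=(1-z)^{-1}$ gives a spatial autoregression. We write $\Sigma_u=DGG'D$ and $\Delta=D^{-1}\Gamma=(\delta_1,\ldots,\delta_n)'$.

Fix $K>1$. Let $\cW_n(K,d)$ be the set of matrices $W=(w_{ij})$ with
\[
w_{ij}\geq0,\qquad w_{ii}=0,\qquad \sum_jw_{ij}=1,\qquad \sum_iw_{ij}\leq K,
\]
and at most $d$ non-zero elements in each row. Put $\cW_n(K)=\cW_n(K,n)$. The coefficient $\lambda=\lambda_n$ lies in $[0,\bar\lambda]$, where $\bar\lambda\in(0,1]$ is a constant with $g(\bar\lambda K)<\infty$. The null hypothesis is $H_0:\lambda=0$.

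\begin{assumption}\label{a:f}
The number of factors $m$ is fixed and known. The factors are independent of the errors, and $\sup_tE\|f_t\|^4<C$. The average of $f_tf_t'$ over any block of consecutive periods of diverging length tends in probability to $I_m$.
\end{assumption}

\begin{assumption}\label{a:e}
The $\varepsilon_{it}$ are independent over $i$ and $t$, with mean zero, unit variance and $E\varepsilon_{it}^8<C$. Also $c<\sigma_i<C$.
\end{assumption}

\begin{assumption}\label{a:g}
The loadings are non-random, $\max_i\|\gamma_i\|<C$, and the smallest eigenvalue of $n^{-1}\Gamma'\Gamma$ exceeds $c$.
\end{assumption}

These assumptions suffice for the validity of our tests. The next one is used only to classify the loadings. Let $\mu_n$ be the empirical distribution of $\gamma_1,\ldots,\gamma_n$.

\begin{assumption}\label{a:mu}
There is a probability measure $\mu$ with compact support containing every $\gamma_i$, such that $|\mu_n(H)-\mu(H)|\leq C\sqrt{\ln(n)/n}$ for all half-spaces $H\subset\mathbb R^m$.
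\end{assumption}

\begin{remark}
By the Vapnik--Chervonenkis inequality, Assumption \ref{a:mu} holds almost surely for independent draws from $\mu$. We write $\mathcal C$ for the convex hull of the support of $\mu$. The position of the origin relative to $\mathcal C$ is unaffected by a rotation of the factors.
\end{remark}

\begin{definition}\label{d:order}
A boundary point $0\in\partial\mathcal C$ has order $\beta\geq0$ if there is a unit vector $b_0$, with $b_0'\gamma\geq0$ on $\mathcal C$, such that for all small $h>0$
\[
ch^\beta\leq\inf_{\|b\|=1}\mu\{b'\gamma\leq h\}\leq\mu\{b_0'\gamma\leq h\}\leq Ch^\beta .
\]
\end{definition}

A sequence of tests has \emph{level $\alpha$} if its rejection probability has upper limit at most $\alpha$ along every sequence of models that satisfy $H_0$ and Assumptions \ref{a:f}--\ref{a:g}. For given $\Gamma$, $D$ and $\lambda$, the \emph{guaranteed power} of a test over a class of networks is the infimum of its rejection probability over $W$ in that class. The \emph{Gaussian model} is (\ref{model}) with all $f_t$ and $\varepsilon_t$ independent and standard normal.

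\section{Estimation of latent factors and weighted CD tests}\label{s:cd}

We divide the sample into three consecutive blocks, of lengths $T_1$, $T_1$ and $T_3=T-2T_1$, where $cT^{7/8}\leq T_1\leq T/3$. The first block is used to choose weights, the second to remove the factors, and the third to test. For $k=1,2$, let $S_k$ be the average of $y_ty_t'$ over block $k$. Let $\hat P_k$ be the orthogonal projection on its $m$ leading eigenvectors, and let $\hat M_k=I_n-\hat P_k$.

Let $B$ be any symmetric matrix with zero diagonal that is a measurable function of the first block. For $t$ in the third block put
\begin{equation}
q_t=y_t'\tilde By_t,\qquad \tilde B=\hat M_2\off(\hat M_2B\hat M_2)\hat M_2 . \label{qt}
\end{equation}
Thus $q_t$ is a weighted sum of cross products of the principal component residuals $\hat M_2y_t$. Projecting the weights removes the bias of the CD statistic. Deleting their diagonal allows for heteroskedasticity, as with the quadratic moments of Kelejian and Prucha (2010). With $\bar q$ and $\hat s^2$ denoting the sample mean and variance of $q_t$, define
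\begin{equation}
CD(B)=\sqrt{T_3}\,\bar q/\hat s\quad\text{on the event }\ \mathcal E=\{\|B\hat P_2\|_F<\|B\|_F/2\}, \label{cd}
\end{equation}
and $CD(B)=0$ otherwise. If $\hat s=0$, the ratio is $\pm\infty$ or $0$ according to the sign of $\bar q$. The event $\mathcal E$ excludes weights that lie mostly in the factor space. The signal picked up by $B$ is
\[
\vartheta=\tr(B\Sigma_u).
\]

\begin{proposition}\label{p:cd}
Let Assumptions \ref{a:f}--\ref{a:g} hold, and take any sequence $W\in\cW_n(K)$.

(a) Under $H_0$, $\limsup\Pr\{CD(B)>z_\alpha\}\leq\alpha$. If $\Pr(\mathcal E)\to1$, then $CD(B)\to_d\cN(0,1)$.

(b) If $\mathcal E$ holds and $\vartheta>0$ w.p.a.1, and $(T^{-1/2}\|B\|_F+\lambda\|B\hat P_2\|_F)/\vartheta\to_p0$, then $CD(B)\to_p\infty$.

(c) If $\lambda=O(T^{-1/2})$, $B\neq0$ w.p.a.1 and $\|B\hat P_2\|_F/\|B\|_F\to_p0$, then
\[
CD(B)=Z_n+\frac{\sqrt{T_3}\,\vartheta}{\sqrt2\,\|DBD\|_F}\,[1+o_p(1)],\qquad Z_n\to_d\cN(0,1).
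\]
\end{proposition}

The proof is in the Appendix.

\section{The optimal CD test}\label{s:opt}

To first order, the network adds $\lambda(W+W')$ to the covariance matrix of $D^{-1}y_t$. Let $M_\sigma=I_n-\Delta(\Delta'\Delta)^{-1}\Delta'$. Only the part $M_\sigma(W+W')M_\sigma$ cannot be absorbed by changing the loadings. The least visible network therefore has signal
\begin{equation}
\omega_n=\frac1{\sqrt2}\min_{W\in\cW_n(K)}\|M_\sigma(W+W')M_\sigma\|_F . \label{omega}
\end{equation}
This suggests taking the minimizer as the weight matrix. The idea of testing against the nearest point of a convex alternative goes back to Burnashev (1979); see also Goldenshluger et al.\ (2015). What is needed here is to show that the minimizer is regular enough to be estimated without loss of power against any network.

Take $T_1=\lfloor T^{7/8}/3\rfloor$, and let $\hat D^2=\dg(\hat M_1S_1\hat M_1)$. Let $\hat M_\sigma$ project on the orthogonal complement of the column space of $\hat D^{-1}\hat P_1$. Let $\hat A$ be the element of smallest Frobenius norm in the convex set $\{\hat M_\sigma(W+W')\hat M_\sigma:W\in\cW_n(K)\}$, which is found by quadratic programming. The weights are
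\begin{equation}
B_1=\hat D^{-1}\off(\hat A)\hat D^{-1}, \label{B1}
\end{equation}
with $B_1=0$ if $\hat D$ is singular.

Some results require $K$ not to be too small. Let $C_0$ be an upper bound for $\|\delta_i\|$, and let $c_0C_0>0$ be a lower bound for the eigenvalues of $n^{-1}\Delta'\Delta$. Put $k_0=3C_0/c_0\geq3$ and $K_0=e^2k_0$.

\begin{theorem}\label{th:env}
Let Assumptions \ref{a:f}--\ref{a:g} hold. In (a) and (b) suppose that $\omega_n\to\omega$ and $\lambda=c_\lambda T^{-1/2}$ with $c_\lambda>0$.

(a) In the Gaussian model, the guaranteed power over $\cW_n(K)$ of any level $\alpha$ test has upper limit at most $\Phi(c_\lambda\omega-z_\alpha)$.

(b) The test that rejects when $CD(B_1)>z_\alpha$ has level $\alpha$. If $\omega>0$, its guaranteed power over $\cW_n(K)$ has lower limit at least $\Phi(c_\lambda\omega-z_\alpha)$, whether or not the model is Gaussian.

(c) Let Assumption \ref{a:mu} also hold. If the origin is an interior point of $\mathcal C$, then $\liminf\omega_n>0$. If it is not, and $K\geq K_0$, then $\omega_n\to0$.
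\end{theorem}

The proof is in the Appendix. Since $T_3/T\to1$, the division of the sample costs nothing asymptotically.

\section{Minimax rates of detection}\label{s:rates}

When $\omega_n\to0$ other weights are needed. We use two more, both with $T_1=\lfloor T/3\rfloor$. Let $\mathcal S$ be the set of non-negative $n$-vectors with elements summing to one. Let $\hat w$ be a measurable minimizer over $\mathcal S$ of
\[
\sqrt n\,\|\hat P_1w\|+T^{-1/4}(n\|w\|_\infty)^{1/2}.
\]
This is a long-only portfolio that trades factor exposure against concentration. Define
\begin{equation}
B_2=\off(\hat M_1\hat w\hat w'\hat M_1),\qquad B_3=\off(\hat M_1S_1\hat M_1). \label{B23}
\end{equation}
The statistic $CD(B_3)$ is a split-sample version of the Frobenius norm statistics mentioned in the Introduction. The performance of $B_2$ is governed by a regularized distance from the origin to the convex hull of the loadings,
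\begin{equation}
r_n=\min_{w\in\mathcal S}\left\{\|\Gamma'w\|+T^{-1/4}(n\|w\|_\infty)^{1/2}\right\}\geq T^{-1/4}. \label{rn}
\end{equation}

\begin{proposition}\label{p:pow}
Let Assumptions \ref{a:f}--\ref{a:g} hold, and take any sequence $W\in\cW_n(K)$.

(a) If $\liminf\omega_n>0$, $\lambda\to0$ and $\sqrt T\lambda\to\infty$, then $CD(B_1)\to_p\infty$.

(b) If $\lambda\|W\|_F\to\infty$, then $CD(B_3)\to_p\infty$.

(c) If $\lambda/r_n\to\infty$, then $\max\{CD(B_2),CD(B_3)\}\to_p\infty$.
\end{proposition}

The \emph{combined test} rejects when $\max_{j\leq3}CD(B_j)>z_{\alpha/3}$. It has level $\alpha$ by Proposition \ref{p:cd}(a), and it uses no information other than $m$ and $K$. We call $\lambda_n^*$ the \emph{detection rate} for $\cW_n(K,d)$ if the following two statements hold.
\begin{itemize}
\item[(U)] If $\lambda/\lambda_n^*\to\infty$, the guaranteed power of the combined test tends to one.
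\item[(L)] If $\lambda/\lambda_n^*\to0$, then in the Gaussian model the guaranteed power of every level $\alpha$ test has upper limit at most $\alpha$.
\end{itemize}

\begin{theorem}\label{th:rates}
Let Assumptions \ref{a:f}--\ref{a:mu} hold, with $K\geq K_0$ and $\ln n\leq d\leq n$.

(a) If the origin is an interior point of $\mathcal C$, the detection rate is $T^{-1/2}$.

(b) If the origin is a boundary point of order $\beta$, the detection rate is
\[
\min\left\{T^{-1/(4+2\beta)},\sqrt{d/T}\right\}.
\]
At any boundary point, the guaranteed power of the combined test tends to one for every fixed $\lambda>0$, and (L) holds with $\lambda_n^*=\min\{T^{-1/4},\sqrt{d/T}\}$.

(c) If the origin is outside $\mathcal C$, the detection rate is $\sqrt{d/T}$. Moreover, there is a $\lambda_0>0$ with the following property. For every $\lambda\in(0,\lambda_0]$ and all large $n$, there is a $W\in\cW_n(K)$ for which the Gaussian model has exactly the same distribution as a model that satisfies $H_0$ and Assumptions \ref{a:f}--\ref{a:g}.

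The statements about the combined test hold for every $K>1$ and $d\geq1$.
\end{theorem}

Both results are proved in the Appendix. In particular, all networks can be detected at every fixed strength if and only if $0\in\mathcal C$, and at the rate $T^{-1/2}$ if and only if the origin is interior to $\mathcal C$.

\begin{remark}
The null models used for (L) have the same number of strong factors as the alternative, and their loadings and error variances differ from the true ones by $O(\lambda/n)$. The lower bounds are therefore not caused by weak factors or by uncertainty about $m$.
\end{remark}

\section{Illustrations}\label{s:ex}

\textbf{A network that CD$^{*}$ misses.} Let $m=1$, $\sigma_i=1$ and $g(z)=1+z$, and consider the Gaussian model. Divide the units into three equal groups with loadings $(-1,2,5)/\sqrt{10}$. The vector in (\ref{px}) has elements $1-\gamma_i\,n^{-1}\sum_j\gamma_j$, which equal $(6/5,3/5,0)$ in the three groups. Form triples with one unit from each group. Let the first two members link to the third, and let the third link to the other two with equal weights. Then $W\in\cW_n(2)$ and $a_n'Wa_n=0$. By Theorem 1(b) of PX, $CD^{*}\to_d\cN(0,1)$ for every $c_\lambda$.

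On the other hand, the vector $v$ with values $(7,1,1)$ in the three groups is orthogonal to $\Gamma$. Every network satisfies $v'Wv\geq3n$, while $v'v=17n$. Hence $\omega_n\geq3\sqrt2/17$, and the limiting power of $CD(B_1)$ is at least $\Phi(3\sqrt2c_\lambda/17-z_\alpha)$ against every network in $\cW_n(K)$.

\textbf{Units that are not exposed.} Suppose the loadings on one factor are non-negative, and a positive share of the units has $\gamma_i=0$. Then $\beta=0$, and the rate over all networks is $T^{-1/4}$.

\textbf{Uniform loadings.} If $\mu$ is uniform on $[0,1]^m$, then $\beta=m$, with $b_0$ proportional to $\iota$. The rate over all networks is $T^{-1/6}$ with one factor and $T^{-1/8}$ with two.

\textbf{A national or market factor.} Suppose the loadings on some factor are positive and bounded away from zero. This includes time effects. Then the origin is outside $\mathcal C$. Spillovers of a fixed small strength can be detected uniformly over networks with $d=o(T)$ links per unit, but not over all networks. No test applied to such data can rule out diffuse spillovers of that strength.

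\section{Concluding remarks}\label{s:con}

Whether an unknown network can be detected behind latent factors is decided by the geometry of the loadings, which can be estimated before any test is carried out. Loadings that surround the origin preserve the main property of the CD test, namely power against every positive network at the rate $T^{-1/2}$, provided the weights are chosen as in (\ref{B1}). One-sided loadings slow detection down or prevent it, and restrictions on the number of links then become informative.

Like the main theorem of PX, our results take the number of strong factors as known and the errors as serially independent. We have not proved the lower bounds for $d<\ln n$. At boundary points that have no order in the sense of Definition \ref{d:order}, the rate is only bracketed. The analysis is asymptotic, and the small sample behavior of the tests remains to be studied.

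\renewcommand\theequation{A.\arabic{equation}}\setcounter{equation}{0}
\renewcommand\thesection{A.\arabic{section}}\setcounter{section}{0}
\bigskip
\begin{center}{\large\textbf{APPENDIX}}\end{center}

\noindent Throughout, $N=GG'-I_n$, so that $\Sigma_u=D^2+DND$. In the Gaussian model the covariance matrix of $D^{-1}y_t$ is $\Sigma(W)=\Delta\Delta'+g(\lambda W)g(\lambda W)'$. We use the inequalities $\|A\|^2\leq\|A\|_1\|A\|_\infty$ and $\|\dg A\|_*\leq\|A\|_*\leq\sqrt{\mathrm{rank}(A)}\,\|A\|_F$ without comment. A statement proved along every sequence of networks holds uniformly over the class.

\section{Proof of Proposition \ref{p:cd}}

The statistic is invariant to the scale of $B$, so let $\|B\|_F=1$ whenever $B\neq0$. Drop the subscript 2, and work on the event $\max_i\hat P_{ii}\leq C/n$, which holds w.p.a.1 by Lemma \ref{l:pc}.

\emph{Step 1: the weights.} Put $H=\hat MB\hat M$ and $\Lambda=\dg(H)=\dg(H-B)$, so that $\tilde B=\hat M(B-\Lambda)\hat M$. The matrix $H-B=-\hat PB-B\hat P+\hat PB\hat P$ has rank at most $2m$. Hence
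\begin{equation}
\|\Lambda\|_*+\|\tilde B-B\|_*\leq C\|B\hat P\|_F. \label{A1}
\end{equation}
Let $B_{i\cdot}$ be row $i$ of $B$. Since $|(B\hat P)_{ii}|\leq\|B_{i\cdot}\|\hat P_{ii}^{1/2}$ and $|(\hat PB\hat P)_{ii}|\leq\hat P_{ii}$, we have $\|\Lambda\|_F\leq Cn^{-1/2}$. Also $\dg\tilde B=\dg(\Lambda-\hat M\Lambda\hat M)$, so
\begin{equation}
\|\dg\tilde B\|_*\leq C\|\Lambda\hat P\|_F\leq C/n. \label{A2}
\end{equation}
Now $\tr(BD^2)=0$, and $\|N\|\leq C\lambda$ by Lemma \ref{l:basic}(a). Therefore
\begin{equation}
\tr(\tilde B\Sigma_u)=\vartheta+O(n^{-1})+O(\lambda\|B\hat P\|_F). \label{A3}
\end{equation}
On $\mathcal E$ we have $\|H\|_F^2\geq1-2\|B\hat P\|_F^2\geq1/2$. Since $\|\tilde B-H\|_F\leq\|\Lambda\|_F$, the norm $\|\tilde B\|_F$ is bounded, and it is bounded away from zero on $\mathcal E$.

\emph{Step 2: the factors.} By Lemma \ref{l:pc}, $\Gamma_\perp=\hat M\Gamma=-\xi+r^*$, where $\xi=U'F(F'F)^{-1}$ is computed on block 2 and $\|r^*\|=O_p(T^{-3/8})$. The rows of $\Gamma_\perp$ are uniformly $o_p(T^{-1/4})$. By (\ref{A1}), $\Gamma_\perp'\Lambda\Gamma_\perp=o_p(T^{-1/2})$ and $\|\Lambda\Gamma_\perp\|_F=o_p(1)$.

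Condition on the factors and block 1, and fix $v\in\mathbb R^m$. Then $\xi v=\|F(F'F)^{-1}v\|\,DG\zeta$, where $\zeta$ has independent standardized elements with bounded eighth moments. Lemma \ref{l:basic}(b) and polarization give
\[
\|B\xi\|_F=O_p(T_1^{-1/2}),\qquad\xi'B\xi=O_p[(1+|\vartheta|)/T_1].
\]
Since $\Gamma'\tilde B\Gamma=\Gamma_\perp'(B-\Lambda)\Gamma_\perp$, it follows that
\begin{equation}
\Gamma'\tilde B\Gamma=O_p(|\vartheta|/T_1)+o_p(T^{-1/2}),\qquad\|\tilde B\Gamma\|_F=o_p(1). \label{A4}
\end{equation}
In particular $\Gamma'\tilde B\Gamma=o_p(1)$, because $|\vartheta|\leq\|\Sigma_u\|_F\leq C\sqrt n$.

\emph{Step 3: the third block.} Write $q_t=\tr(\tilde B\Sigma_u)+\eta_t+\rho_t$, where
\[
\eta_t=\varepsilon_t'A\varepsilon_t-\tr A,\qquad A=G'D\tilde BDG,\qquad\rho_t=2f_t'\Gamma'\tilde Bu_t+f_t'\Gamma'\tilde B\Gamma f_t .
\]
Condition on the factors and the first two blocks. The variables $f_t'\Gamma'\tilde Bu_t$ are then independent with mean zero and variance at most $C\|\tilde B\Gamma\|_F^2\|f_t\|^2$. By (\ref{A4}), the average of $\rho_t$ is $O_p(|\vartheta|/T_1)+o_p(T^{-1/2})$ and the average of $\rho_t^2$ is $o_p(1)$. The $\eta_t$ are independent with mean zero and bounded fourth moments, by Lemma \ref{l:basic}(b). Let $s_n^2$ be the average of their conditional variances. Using (\ref{A3}),
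\begin{equation}
\bar q=\vartheta[1+o_p(1)]+\bar\eta+O(\lambda\|B\hat P\|_F)+o_p(T^{-1/2}),\qquad\hat s^2=s_n^2+o_p(1). \label{A5}
\end{equation}
Since $\bar\eta=O_p(T^{-1/2})$ and $s_n\leq C$, part (b) follows.

If $\lambda\to0$, then $\|A-D\tilde BD\|_F=O(\lambda)$, and the diagonal of $D\tilde BD$ is negligible by (\ref{A2}). Lemma \ref{l:basic}(b) gives $s_n^2=2\|D\tilde BD\|_F^2+o(1)$, which is bounded away from zero on $\mathcal E$. By the Berry--Esseen inequality, the conditional distribution of $\sqrt{T_3}\bar\eta/s_n$ tends to $\cN(0,1)$ uniformly on $\mathcal E$. Under $H_0$ we have $\vartheta=\lambda=0$, and (\ref{A5}) gives (a). Under the conditions of (c), $\|\tilde B-B\|_F=o_p(1)$ by (\ref{A1}), and (\ref{A5}) gives (c).

\section{Proof of Theorem \ref{th:env}}

(a) Apply Lemma \ref{l:lf} with $X=\Delta$ to obtain $W^*$, $A^*$ and $V$, with $\|A^*\|_F=\sqrt2\omega_n$. Let $\Sigma_1=\Sigma(W^*)$ and $\Sigma_0=(\Delta+\lambda V)(\Delta+\lambda V)'+I_n$. The second matrix corresponds to a null model with loadings $D(\Delta+\lambda V)$, which satisfy Assumption \ref{a:g}. The elements of $W^*$ and $V$ are $O(1/n)$, so $\|\Sigma_1-\Sigma_0-\lambda A^*\|_F=O(\lambda^2)$.

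Let $e_j$ be the eigenvalues of $\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$. All eigenvalues of $\Sigma_0$ are at least one. Hence every subsequence has a further subsequence along which $T\sum_je_j^2/2\to\phi^2$, with $0\leq\phi\leq c_\lambda\omega$. Under the null the log-likelihood ratio is
\[
\frac12\sum_j\left[\frac{e_j}{1+e_j}\chi^2_j-T\ln(1+e_j)\right],
\]
with independent $\chi_j^2$ on $T$ degrees of freedom. It converges in distribution to $\cN(-\phi^2/2,\phi^2)$. By the Neyman--Pearson lemma and Le Cam's third lemma, the limiting power at $W^*$ is at most $\Phi(\phi-z_\alpha)$.

(b) The level follows from Proposition \ref{p:cd}(a). For later use, suppose only that $\lambda\to0$ and $\liminf\omega_n>0$. By Lemma \ref{l:pc}, $\max_i|\hat\sigma_i/\sigma_i-1|=o_p(1)$, and the rows of $X=\hat D^{-1}\hat\Gamma$ differ from those of $\Delta$ by $o_p(1)$ uniformly. Thus $\|\hat M_\sigma-M_\sigma\|_F=o_p(1)$. Since $\|W\|\leq\sqrt K$ on $\cW_n(K)$, it follows that $\|\hat A\|_F=\sqrt2\omega_n+o_p(1)$.

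Lemma \ref{l:lf} applies to $X$ w.p.a.1 and gives $\|\hat A\|_{\max}\leq C/n$. Hence
\[
\|DB_1D-\off\hat A\|_{\max}=o_p(1/n),\qquad\|DB_1D\|_F=\sqrt2\omega_n+o_p(1).
\]
By Lemma \ref{l:basic}(a), the elements of $N-\lambda(W+W')$ have total absolute value at most $Cn\lambda^2$. Those of $W+W'$ sum to $2n$. Therefore, by Lemma \ref{l:lf}(b),
\begin{equation}
\vartheta=\tr(DB_1DN)=\lambda\{\tr[\hat A(W+W')]+o_p(1)\}\geq\lambda[2\omega_n^2+o_p(1)]. \label{A6}
\end{equation}
Finally, $\hat D^{-1}\hat A\hat D^{-1}\hat P_1=0$, $\|\dg\hat A\|_F=O_p(n^{-1/2})$ and $\|\hat P_2-\hat P_1\|_F=o_p(1)$. Hence
\begin{equation}
\|B_1\hat P_2\|_F=o_p(1),\qquad c\leq\|B_1\|_F\leq C\quad\text{w.p.a.1}. \label{A7}
\end{equation}
For $\lambda=c_\lambda T^{-1/2}$, Proposition \ref{p:cd}(c) and $T_3/T\to1$ now give $CD(B_1)\geq Z_n+c_\lambda\omega+o_p(1)$.

(c) Let the origin be interior. Then $\int(b'\gamma)_+d\mu$ is positive and continuous on the unit sphere. Integrating the bound in Assumption \ref{a:mu} over parallel half-spaces gives $n^{-1}\sum_i(b'\delta_i)_+\geq c\|b\|$ for all $b$ and all large $n$. The left side is the support function of the convex set $\{n^{-1}\Delta'v:v\in[0,1]^n\}$, which therefore contains the ball of radius $c$ about the origin. With $\epsilon=c/C_0$, choose $v\in[0,1]^n$ such that $\Delta'v=-\epsilon\Delta'\iota$. Then $a=v+\epsilon\iota$ satisfies $M_\sigma a=a$ and $\epsilon\leq a_i\leq1+\epsilon$. For every network,
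\[
\|M_\sigma(W+W')M_\sigma\|_F\geq2a'Wa/a'a\geq2\epsilon^2/(1+\epsilon)^2 .
\]

If the origin is not interior, there is a unit vector $b$ with $b'\gamma\geq0$ on $\mathcal C$. Then $x=\Delta b$ satisfies
\begin{equation}
0\leq x_i\leq C_0,\qquad n^{-1}\textstyle\sum_ix_i\geq n^{-1}\sum_ix_i^2/C_0\geq c_0. \label{A8}
\end{equation}
The network with $w_{ij}=x_j/\sum_{l\neq i}x_l$ for $j\neq i$ lies in $\cW_n(k_0)$ for large $n$. It differs from $\iota x'/\iota'x$ by $O(n^{-1/2})$ in Frobenius norm. Since $M_\sigma x=0$, we get $\omega_n=O(n^{-1/2})$.

\section{Proof of Proposition \ref{p:pow}}

In each case we verify the conditions of Proposition \ref{p:cd}(b). For part (a) they follow from (\ref{A6}) and (\ref{A7}).

(b) Let $\nu=\|\off\Sigma_u\|_F$. By Lemma \ref{l:basic}(a), $\nu\geq c\lambda\|W\|_F\to\infty$. On block 1, in the notation of Lemma \ref{l:pc},
\[
Y\hat M_1=U+L,\qquad L=F(\hat M_1\Gamma)'-U\hat P_1 .
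\]
The matrix $L$ has rank at most $2m$. Since $T_1$ is of order $n$, both $\|L\|$ and $\|U\|$ are $O_p(\sqrt T)$. Thus $\hat M_1S_1\hat M_1$ has spectral norm $O_p(1)$, and it differs from $U'U/T_1$ by $O_p(1)$ in Frobenius norm. By Lemma \ref{l:basic}(b),
\[
\vartheta=\tr[\hat M_1S_1\hat M_1\off(\Sigma_u)]=\nu^2+O_p(\nu).
\]
Also $\|B_3\|=O_p(1)$, so $\|B_3\|_F=O_p(\sqrt n)$ and $\|B_3\hat P_2\|_F=O_p(1)$. Finally $\|B_3\|_F\geq\vartheta/\nu\to_p\infty$, so $\mathcal E$ holds w.p.a.1. The conditions follow.

(c) By (b) and a subsequence argument, we may assume that $\lambda\|W\|_F\leq C$ and consider $B_2$. Note that $r_n\to0$. Put $h=\sqrt n\|\hat P_1\hat w\|$ and $s=n\|\hat w\|_\infty\geq1$. The inequalities below hold w.p.a.1. By Lemma \ref{l:pc}(a), uniformly over $w\in\mathcal S$,
\[
\sqrt n\|\hat P_1w\|\leq C\|\hat\Gamma'w\|\leq C\|\Gamma'w\|+T^{-1/4}.
\]
The definition of $\hat w$ therefore gives
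\begin{equation}
h\leq Cr_n=o(\lambda),\qquad s\leq Cr_n^2\sqrt T. \label{A9}
\end{equation}
Since $W\iota=\iota$, we have $\|W'\hat w\|^2\geq1/n$. Moreover
\[
\sum_i\hat w_i^2(WW')_{ii}\leq\frac{s^2\|W\|_F^2}{n^2}\leq\frac{Cr_n^4T}{\lambda^2n^2}=o(1/n).
\]
By Lemma \ref{l:basic}(a), $\sum_{i\neq j}\hat w_i\hat w_j\sigma_i\sigma_jN_{ij}\geq c\lambda^2/n$.

Write $a=\hat M_1\hat w=\hat w-p$, where $\|p\|_\infty\leq\max_i(\hat P_1)_{ii}^{1/2}\|\hat P_1\hat w\|\leq Ch/n$. The row sums of $N$ are at most $C\lambda$. Replacing $\hat w$ by $a$ in the last sum thus changes it by at most $C\lambda(h+h^2)/n=o(\lambda^2/n)$. Hence $\vartheta\geq c\lambda^2/n$.

Next, $\|B_2\|_F\leq\|a\|^2\leq\|\hat w\|^2\leq s/n$. Since $\hat P_1a=0$, Lemma \ref{l:pc}(b) gives
\[
\|B_2\hat P_2\|_F\leq\|a\|\,\|(\hat P_2-\hat P_1)a\|+\|\dg(aa')\hat P_2\|_F=O_p(T^{-1/2})\|a\|^2 .
\]
The ratio in Proposition \ref{p:cd}(b) is therefore $O_p[s/(\sqrt T\lambda^2)]=O_p(r_n^2/\lambda^2)=o_p(1)$.

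It remains to check $\mathcal E$. We have $\|a\|^2\geq(1-h^2)/n$ and $\|a\|_\infty\leq Cs/n$. By (\ref{A9}), $\|a\|_\infty^2/\|a\|^2\leq Cr_n^4\to0$. Hence $\|B_2\|_F^2\geq\|a\|^4-\|a\|_\infty^2\|a\|^2\geq\|a\|^4/2$, and $\mathcal E$ holds w.p.a.1.

\section{Proof of Theorem \ref{th:rates}}

\emph{Upper bounds.} Every $W\in\cW_n(K,d)$ has $\|W\|_F^2\geq n/d$. By Proposition \ref{p:pow}(b), (U) holds with $\lambda_n^*=\sqrt{d/T}$ for any loadings.

To bound $r_n$, take $h>0$ and put $p_n(h)=\inf_{\|b\|=1}\mu_n\{b'\gamma\leq h\}$. Suppose $p_n(h)>0$, and let $\mathcal S_h=\{w\in\mathcal S:n\|w\|_\infty\leq1/p_n(h)\}$. The set $\Gamma'\mathcal S_h$ is a zonoid trimmed region in the sense of Koshevoy and Mosler (1997). For each unit vector $b$, equal weights on $\{i:b'\gamma_i\leq h\}$ belong to $\mathcal S_h$. By the minimax theorem,
\[
\min_{w\in\mathcal S_h}\|\Gamma'w\|=\max_{\|b\|\leq1}\min_{w\in\mathcal S_h}b'\Gamma'w\leq h .
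\]
Consequently
\begin{equation}
r_n\leq h+T^{-1/4}p_n(h)^{-1/2}. \label{A10}
\end{equation}

Suppose $0\in\mathcal C$ and fix $h$. Cover the support of $\mu$ by finitely many balls of radius $h/2$ centered in the support. Each has positive mass. For every unit vector $b$, some point of the support has $b'\gamma\leq0$, and a ball containing that point lies in $\{b'\gamma\leq h\}$. So $\liminf p_n(h)>0$. Since $h$ is arbitrary, (\ref{A10}) gives $r_n\to0$. By Proposition \ref{p:pow}(c), the guaranteed power tends to one whenever $\lambda$ is bounded away from zero.

In the interior case, subsequences with $\lambda\to0$ are covered by Proposition \ref{p:pow}(a) and Theorem \ref{th:env}(c). This proves (U) in (a).

At a boundary point of order $\beta$, take $h=T^{-1/(4+2\beta)}$. Then $h^\beta/\sqrt{\ln(n)/n}\to\infty$, so $p_n(h)\geq ch^\beta$, and (\ref{A10}) gives $r_n\leq Ch$. Proposition \ref{p:pow}(c) and the bound $\sqrt{d/T}$ prove (U) in (b).

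\emph{Lower bounds.} In all cases $T\lambda^2/d\to0$, and hence $\lambda\to0$. We exhibit a network $W^0$ with $\|W^0\|_{\max}\leq k_0/n$ and a null covariance matrix $\Sigma_0$ for $D^{-1}y_t$ such that
\begin{equation}
\sqrt T\,\|\Sigma(W^0)-\Sigma_0\|_F\to0. \label{A11}
\end{equation}
By Lemmas \ref{l:basic}(d) and \ref{l:thin}, a mixture of alternatives in $\cW_n(K,d)$ is then within $o(1)$ of the null in total variation. The guaranteed power is at most the power against this mixture, which proves (L).

In case (a), take $W^0=(\iota\iota'-I_n)/(n-1)$ and $\Sigma_0=\Delta\Delta'+I_n$. Then $\|\Sigma(W^0)-\Sigma_0\|_F\leq C\lambda$, and (\ref{A11}) holds.

In case (b), take a unit vector $b_0$ with $b_0'\gamma\geq0$ on $\mathcal C$, chosen as in Definition \ref{d:order} if the order exists. Then $x=\Delta b_0$ satisfies (\ref{A8}). Lemma \ref{l:hide} gives $W^0$ and $\Sigma_0$ with
\[
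\|\Sigma(W^0)-\Sigma_0\|_F\leq C\lambda^2\mu_n\{b_0'\gamma\leq C\lambda\}.
\]
This is always $O(\lambda^2)$, so (\ref{A11}) holds if $\lambda=o(T^{-1/4})$. At a point of order $\beta$ it is at most $C\lambda^2[\lambda^\beta+\sqrt{\ln(n)/n}]$, so (\ref{A11}) holds if $\lambda=o(T^{-1/(4+2\beta)})$.

In case (c), a separating hyperplane gives a unit vector $b$ with $b'\gamma\geq c$ on $\mathcal C$. For all sufficiently small $\lambda$ the set $\mathcal L$ in Lemma \ref{l:hide} is empty, so $\Sigma(W^0)=\Sigma_0$. This gives both (\ref{A11}) and the exact equivalence.

\renewcommand\theequation{S.\arabic{equation}}\setcounter{equation}{0}
\renewcommand\thesection{S\arabic{section}}\setcounter{section}{0}
\renewcommand\thelemma{S.\arabic{lemma}}
\bigskip
\begin{center}{\large\textbf{Supplementary Material}}\end{center}

\section{Auxiliary lemmas and their proofs}

\begin{lemma}\label{l:basic}
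(a) For $W\in\cW_n(K)$, $N\geq\lambda(W+W')+\lambda^2WW'$ element by element. Also $\|G-I_n\|_1+\|G-I_n\|_\infty+\|N\|_1\leq C\lambda$ and $\|N-\lambda(W+W')\|_1\leq C\lambda^2$.

(b) Let $\zeta$ have independent elements with mean zero, unit variance and bounded eighth moments. For a vector $a$ and a symmetric matrix $A$,
\begin{gather*}
E(a'\zeta)^8\leq C\|a\|^8,\qquad E(\zeta'A\zeta-\tr A)^4\leq C\|A\|_F^4,\\
\mathrm{Var}(\zeta'A\zeta)=2\|\off A\|_F^2+\textstyle\sum_i(E\zeta_i^4-1)A_{ii}^2 .
\end{gather*}

(c) A $T_1\times n$ matrix of independent centered variables with bounded fourth moments has expected spectral norm at most $C(\sqrt n+\sqrt{T_1})$.

(d) If the eigenvalues of $\Sigma_0$ are at least $1/2$, the total variation distance between samples of size $T$ from $\cN(0,\Sigma_0)$ and $\cN(0,\Sigma_1)$ is at most $4\sqrt T\|\Sigma_1-\Sigma_0\|_F$.
\end{lemma}

\begin{proof}
For (a), expand $g$. All terms are non-negative, and $\sum_{j\geq l}g_j(\lambda K)^j\leq(\lambda/\bar\lambda)^lg(\bar\lambda K)$. The moment bounds in (b) are due to Whittle (1960), and the variance is a direct calculation. Part (c) follows from Lata{\l}a (2005). In (d) we may assume $\|\Sigma_1-\Sigma_0\|_F\leq1/4$. The Kullback--Leibler divergence per observation is then at most $2\|\Sigma_1-\Sigma_0\|_F^2$, and Pinsker's inequality applies.
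\end{proof}

The next lemma is a version of the principal component expansion of Bai (2003), with the uniform bounds needed here.

\begin{lemma}\label{l:pc}
Let Assumptions \ref{a:f}--\ref{a:g} hold and $W\in\cW_n(K)$. Write the data of block $k\in\{1,2\}$ as the $T_1\times n$ matrix $Y=F\Gamma'+U$. Let $\xi=U'F(F'F)^{-1}$ and $\tau=\sqrt n/T_1=O(T^{-3/8})$. Then $\|U\|=O_p(\sqrt n)$, $\|\xi\|_F=O_p(\sqrt{n/T_1})$, and the following hold.

(a) $\hat P_k$ projects on the columns of a matrix $\hat\Gamma=\Gamma+\xi+r$, with $\|r\|=O_p(\tau)$ and $\max_i\|\hat\gamma_i-\gamma_i\|=o_p(T^{-1/4})$.

(b) $\max_i(\hat P_k)_{ii}\leq C/n$ w.p.a.1, and $\|\hat P_k-\Gamma(\Gamma'\Gamma)^{-1}\Gamma'\|_F=O_p(T_1^{-1/2})$.

(c) $\hat M_k\Gamma=-\xi+r^*$ with $\|r^*\|=O_p(\tau)$. The rows of $\hat M_k\Gamma$ are uniformly $o_p(T^{-1/4})$.

(d) $\max_i|(\hat M_kS_k\hat M_k)_{ii}-(\Sigma_u)_{ii}|=o_p(1)$.
\end{lemma}

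\begin{proof}
The bound on $U$ follows from Lemma \ref{l:basic}(a) and (c). Conditioning on $F$ and using Lemma \ref{l:basic}(b), we obtain $\|\xi\|_F+\|\Gamma'\xi\|=O_p(\sqrt{n/T_1})$. Eighth moments and a union bound show that the rows of $\xi$ are uniformly $O_p(n^{1/8}T_1^{-1/2})=O_p(T^{-5/16})$.

Let $\Gamma_*=\Gamma+\xi$ and $S_f=F'F/T_1$. Then $S_k=\Gamma_*S_f\Gamma_*'+S_0$, where
\[
S_0=U'[I-F(F'F)^{-1}F']U/T_1
\]
is positive semi-definite with $\|S_0\|=O_p(n/T_1)$. Let $\hat Q$ contain the $m$ leading orthonormal eigenvectors of $S_k$, and let $\hat\Lambda$ be the diagonal matrix of their eigenvalues. By Weyl's inequality these are at least $cn$ w.p.a.1. Hence so are the eigenvalues of $\hat Q'\Gamma_*S_f\Gamma_*'\hat Q=\hat\Lambda-\hat Q'S_0\hat Q$, with a smaller $c$. It follows that $J=S_f\Gamma_*'\hat Q$ satisfies $\|J^{-1}\|=O_p(n^{-1/2})$. The eigenvector equation gives
\[
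\hat\Gamma:=\hat Q\hat\Lambda J^{-1}=\Gamma_*+S_0\hat QJ^{-1},
\]
which proves (a). Part (b) follows from $\hat P_k=\hat\Gamma(\hat\Gamma'\hat\Gamma)^{-1}\hat\Gamma'$ and $\|\hat\Gamma-\Gamma\|_F=O_p(\sqrt{n/T_1})$.

Since $\hat M_k\hat\Gamma=0$, we have $r^*=\hat P_k\xi-\hat M_kr$. W.p.a.1,
\[
\|\hat P_k\xi\|\leq Cn^{-1/2}(\|\Gamma'\xi\|+\|\xi\|^2+\|r\|\|\xi\|)=O_p(\tau),
\]
which proves (c). For (d), the columns of $Y\hat M_k-U=F(\hat M_k\Gamma)'-U\hat P_k$ have norms that are uniformly $o_p(\sqrt{T_1})$, by (b) and (c). Also $\max_i|T_1^{-1}\sum_tu_{it}^2-(\Sigma_u)_{ii}|=o_p(1)$, by a fourth moment bound for each $i$ and $n/T_1^2\to0$.
\end{proof}

\begin{lemma}[Least favorable network]\label{l:lf}
Let $X$ be an $n\times m$ matrix with bounded rows, such that the eigenvalues of $X'X/n$ exceed $c$. Let $P=X(X'X)^{-1}X'$ and $M=I_n-P$. Let $W^*$ minimize $\|M(W+W')M\|_F$ over $\cW_n(K)$, and put $A^*=M(W^*+W^{*\prime})M$. For large $n$:

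(a) $W^*+W^{*\prime}=A^*+XV'+VX'$, with $\|V\|_{\max}\leq C/n$;

(b) $\tr[A^*(W+W')]\geq\|A^*\|_F^2$ for all $W\in\cW_n(K)$;

(c) $\|W^*\|_{\max}+\|A^*\|_{\max}\leq C/n$.
\end{lemma}

\begin{proof}
Let $Z=W^*+W^{*\prime}$, whose row sums are at most $1+K$. Part (a) holds with $V=(I_n-P/2)ZX(X'X)^{-1}$, because $\|P\|_\infty\leq C$. Part (b) is the first order condition for the point of smallest norm in a convex set. It says that $W^*$ minimizes the linear function $\sum_{ij}A^*_{ij}w_{ij}$ over $\cW_n(K)$.

For (c), note that $\|Z-A^*\|_{\max}\leq C/n$ by (a). Fix $i$. At most $n/K$ columns of $W^*$ have sum $K$. Hence at least $n(1-1/K)-1$ columns $l\neq i$ have sum below $K$. One of these has $Z_{il}\leq C/n$, and therefore $A^*_{il}\leq C/n$. If $w^*_{ij}>0$, moving a little weight from $(i,j)$ to $(i,l)$ is feasible, so $A^*_{ij}\leq A^*_{il}$. Thus $w^*_{ij}\leq Z_{ij}\leq A^*_{ij}+C/n\leq C/n$. The bound on $A^*$ follows from that on $Z$.
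\end{proof}

\begin{lemma}[A network absorbed by the loadings]\label{l:hide}
Let $x=\Delta b$ satisfy (\ref{A8}), with $\|b\|=1$. There are constants $L_0$, $\lambda_1>0$ and $n_0$, depending only on $c_0$ and $C_0$, with the following property. Let $0<\lambda\leq\lambda_1$, $n\geq n_0$ and $\mathcal L=\{i:x_i<L_0\lambda\}$. Then there are a network $W^0\in\cW_n(k_0)$ with $\|W^0\|_{\max}\leq k_0/n$, and a matrix $\Sigma_0=\tilde\Delta\tilde\Delta'+\tilde D^2$ with $\tilde D$ diagonal, such that
\[
\|\tilde\Delta-\Delta\|_{\max}+\|\tilde D^2-I_n\|_{\max}\leq C\lambda/n,\qquad\|\Sigma(W^0)-\Sigma_0\|_F\leq C\lambda^2|\mathcal L|/n .
\]
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the compact convex set of pairs $(Z,v)$, where $Z\in[0,k_0]^{n\times n}$ and $v\in[1/(2C_0),2/c_0]^n$. For $\lambda k_0\leq1/2$, define the symmetric matrix $Q_0(Z)$ by
\[
g(\lambda Z/n)g(\lambda Z/n)'=I_n+\frac\lambda n(Z+Z')+\frac{\lambda^2}nQ_0(Z).
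\]
A product of $j$ factors $Z/n$ or $Z'/n$ has elements at most $k_0^j/n$. Hence $Q_0$ is continuous, and
\[
\|Q_0\|_{\max}\leq\sum_{j\geq2}(j+1)\lambda^{j-2}k_0^j\leq8k_0^2 .
\]
Put $Q=Q_0-vv'/n$. For large $n$, $\|Q\|_{\max}\leq\bar Q:=8k_0^2+1$. With $\tilde\Delta=\Delta+(\lambda/n)vb'$,
\begin{equation}
\Sigma(Z/n)-\tilde\Delta\tilde\Delta'-I_n=\frac\lambda n\,(Z+Z'+\lambda Q-xv'-vx'). \label{S1}
\end{equation}
We seek $(Z,v)$ for which the right side vanishes off the diagonal, except on $\mathcal L\times\mathcal L$.

Set $L_0=2C_0\bar Q$. Let $\mathcal H$ be the complement of $\mathcal L$, and $\mathcal H_i=\mathcal H\setminus\{i\}$. For $j\in\mathcal H_i$ put
\[
s_{ij}=-\lambda Q_{ij}/2\quad\text{if }i\in\mathcal H,\qquad s_{ij}=x_iv_j-\lambda Q_{ij}\quad\text{if }i\in\mathcal L .
\]
Define a continuous map $(Z,v)\mapsto(Z^+,v^+)$ by
\[
v_i^+=\frac{1-n^{-1}\sum_{j\in\mathcal H_i}s_{ij}}{n^{-1}\sum_{j\in\mathcal H_i}x_j},\qquad
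Z^+_{ij}=\begin{cases}v_i^+x_j+s_{ij},&j\in\mathcal H_i,\\0,&\text{otherwise.}\end{cases}
\]
By construction $Z^+/n$ has zero diagonal and unit row sums.

We check that the map takes $\mathcal K$ into itself. For small $\lambda_1$ and large $n_0$, we have $|s_{ij}|\leq\lambda(2L_0/c_0+\bar Q)\leq1/2$. The denominator of $v_i^+$ is at most $C_0$ and at least $c_0-L_0\lambda-C_0/n\geq3c_0/4$. Hence $v_i^+\in[1/(2C_0),2/c_0]$ and $Z^+_{ij}\leq2C_0/c_0+1/2\leq k_0$. For $j\in\mathcal H_i$ we also have $Z^+_{ij}\geq L_0\lambda/(2C_0)-\lambda\bar Q=0$.

By Brouwer's theorem the map has a fixed point $(Z,v)$. Let $W^0=Z/n$. If $i\neq j$ and at least one of them is in $\mathcal H$, the definition of the map gives $Z_{ij}+Z_{ji}=v_ix_j+x_iv_j-\lambda Q_{ij}$, so the $(i,j)$ element of (\ref{S1}) is zero. If $i,j\in\mathcal L$, then $Z_{ij}=Z_{ji}=0$ and $x_i,x_j<L_0\lambda$, so that element is $O(\lambda^2/n)$. The diagonal elements of (\ref{S1}) are $O(\lambda/n)$, and we absorb them in $\tilde D^2$.
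\end{proof}

The last lemma uses the second moment method, as do Cai and Ma (2013) for models without factors.

\begin{lemma}[Thinning]\label{l:thin}
Let $W^0\in\cW_n(k_0)$ with $\|W^0\|_{\max}\leq k_0/n$. Suppose $K\geq e^2k_0$, $\ln n\leq d\leq n$ and $0<\epsilon:=T\lambda^2/d\to0$. Then there is a probability distribution on $\cW_n(K,d)$ such that the corresponding mixture of Gaussian models is within $o(1)$, in total variation, of the Gaussian model with network $W^0$.
\end{lemma}

\begin{proof}
\emph{Step 1: the random network.} For each $i$, draw $J_{i1},\ldots,J_{id}$ from the probability vector in row $i$ of $W^0$, with all draws independent. Let $w_{ij}=d^{-1}\#\{l:J_{il}=j\}$ and $R=W-W^0$. By Chernoff's bound, a given column sum of $W$ exceeds $K$ with probability at most $(ek_0/K)^{Kd}\leq n^{-K}$.

The rows $R_i$ of $R$ are independent with mean zero. Their covariance matrices have spectral norm at most $k_0/(nd)$, and $E\|R_i\|^4\leq C/d^2$. Hence, for non-random $U$ and $V$,
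\[
E\|R\|_S^4=\sum_{i,j}E(R_i'R_j)^2\leq\frac{Cn}{d^2},\qquad E\|URV\|_F^2\leq\frac{k_0}{nd}\|U\|_F^2\|V\|_F^2 .
\]
Let $\varrho$ be the largest Frobenius norm among $W^0R$, $W^{0\prime}R$, $RW^0$ and $RW^{0\prime}$. Since $\|W^0\|_F\leq k_0$, we have $E\varrho^2\leq C/d$. The event
\[
\Omega=\left\{W\in\cW_n(K,d),\quad\|R\|_S^4\leq\frac n{d^2\epsilon},\quad\varrho^2\leq\frac1{d\epsilon}\right\}
\]
therefore has probability tending to one. We use the law of $W$ conditional on $\Omega$. On $\Omega$, both $\|R\|$ and $\|W^0\|$ are at most $2\sqrt K$. Note also that $\lambda\to0$.

\emph{Step 2: linearization.} Expand $\Sigma(W)-\Sigma(W^0)-\lambda(R+R')$ in products of $R$, $W^0$ and their transposes. There are at most $(j+1)2^j$ products of length $j\geq2$. Each has coefficient at most $\lambda^j$ and contains $R$ or $R'$. By H\"older's inequality, a product with at least two such factors has Frobenius norm at most $(2\sqrt K)^{j-2}\|R\|_S^2$. A product with exactly one has Frobenius norm at most $(2\sqrt K)^{j-2}\varrho$. Thus on $\Omega$
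\[
\sqrt T\,\|\Sigma(W)-\Sigma(W^0)-\lambda(R+R')\|_F\leq C\sqrt T\lambda^2(\|R\|_S^2+\varrho)\leq C(\sqrt\epsilon+\lambda)\to0 .
\]
By Lemma \ref{l:basic}(d), we may replace $\Sigma(W)$ by $\Sigma(W^0)+\lambda(R+R')$.

For large $n$, $\Sigma(W^0)-I_n/2$ is positive definite. Adding independent normal noise with this covariance matrix cannot increase a total variation distance. After rescaling, it suffices to compare samples of size $T$ from $\cN(0,I_n)$ with the mixture of samples from $\cN(0,I_n+\Xi)$, where $\Xi=2\lambda(R+R')$.

\emph{Step 3: the second moment.} Let $R^{(1)},R^{(2)}$ be independent draws conditional on $\Omega$, with corresponding $\Xi_1,\Xi_2$. A Gaussian integral shows that the second moment of the mixture likelihood ratio is $E\det(I_n-\Xi_1\Xi_2)^{-T/2}$. For large $n$, $\|\Xi_1\Xi_2\|\leq1/2$, so
\[
-\ln\det(I_n-\Xi_1\Xi_2)\leq\tr(\Xi_1\Xi_2)+\|\Xi_1\Xi_2\|_F^2 .
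\]
On $\Omega$, $T\|\Xi_1\Xi_2\|_F^2\leq T\|\Xi_1\|_S^2\|\Xi_2\|_S^2\leq CT\lambda^4n/(d^2\epsilon)\leq C\epsilon$.

Fix $R^{(2)}$ in $\Omega$ and put $H=R^{(2)}+R^{(2)\prime}$. Then $\|H\|_{\max}\leq2$ and $\|H\|_F^2\leq4\sqrt n\|R^{(2)}\|_S^2\leq4n/(d\sqrt\epsilon)$. Remove the conditioning on $R^{(1)}$, at the cost of a factor $1/\Pr(\Omega)$. Then
\[
\frac T2\tr(\Xi_1\Xi_2)=4\epsilon\sum_{i=1}^n\sum_{l=1}^d(H_{iJ_{il}}-EH_{iJ_{il}})
\]
is a sum of independent centered variables, each bounded by $16\epsilon\leq1$. Their variances sum to at most $16\epsilon^2dk_0\|H\|_F^2/n\leq C\epsilon^{3/2}$. A centered variable $Z\leq1$ satisfies $Ee^Z\leq e^{EZ^2}$. The second moment is therefore at most $e^{C\epsilon}/\Pr(\Omega)$, which tends to one. Hence the total variation distance tends to zero.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Arias-Castro, E., Bubeck, S., and Lugosi, G. (2015). Detecting positive correlations in a multivariate sample. \textit{Bernoulli}, 21:209--241.

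Bai, J. (2003). Inferential theory for factor models of large dimensions. \textit{Econometrica}, 71:135--171.

Bailey, N., Holly, S., and Pesaran, M. H. (2016). A two-stage approach to spatio-temporal analysis with strong and weak cross-sectional dependence. \textit{Journal of Applied Econometrics}, 31:249--280.

Boot, T. and Juodis, A. (2026). Testing for peer effects in short panels without identifying the network structure. arXiv:2610.31106.

Burnashev, M. V. (1979). On the minimax detection of an inaccurately known signal in a white Gaussian noise background. \textit{Theory of Probability and Its Applications}, 24:107--119.

Cai, L., Li, W., and Guo, X. (2026). Testing for peer effects in heteroskedastic fixed-effects panels. arXiv:2610.20045.

Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. \textit{Bernoulli}, 19:2359--2388.

Chen, S. X., Zhang, L.-X., and Zhong, P.-S. (2010). Tests for high-dimensional covariance matrices. \textit{Journal of the American Statistical Association}, 105:810--819.

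Chudik, A., Pesaran, M. H., and Tosetti, E. (2011). Weak and strong cross-section dependence and estimation of large panels. \textit{Econometrics Journal}, 14:C45--C90.

de Paula, \'A., Rasul, I., and Souza, P. (2019). Identifying network ties from panel data: Theory and an application to tax competition. arXiv:1910.07452.

Goldenshluger, A., Juditsky, A., and Nemirovski, A. (2015). Hypothesis testing by convex optimization. \textit{Electronic Journal of Statistics}, 9:1645--1712.

Hansen, P. R., Ploberger, W., and Tong, C. (2026). Local optimality and rigidity of Frobenius tests for dense high-dimensional covariance alternatives. arXiv:2609.27200.

Juodis, A. and Reese, S. (2022). The incidental parameters problem in testing for remaining cross-section correlation. \textit{Journal of Business \& Economic Statistics}, 40:1191--1203.

Kelejian, H. H. and Prucha, I. R. (2010). Specification and estimation of spatial autoregressive models with autoregressive and heteroskedastic disturbances. \textit{Journal of Econometrics}, 157:53--67.

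Koshevoy, G. and Mosler, K. (1997). Zonoid trimming for multivariate distributions. \textit{Annals of Statistics}, 25:1998--2017.

Lata{\l}a, R. (2005). Some estimates of norms of random matrices. \textit{Proceedings of the American Mathematical Society}, 133:1273--1282.

Manski, C. F. (1993). Identification of endogenous social effects: The reflection problem. \textit{Review of Economic Studies}, 60:531--542.

Martellosio, F. (2022). Non-identifiability in network autoregressions. arXiv:2011.11084.

Park, Y. and Jung, H. (2026). Minimax testing and estimation of weighted covariance on dependency graphs with unknown means. arXiv:2611.36490.

Pesaran, M. H. (2021). General diagnostic tests for cross-sectional dependence in panels. \textit{Empirical Economics}, 60:13--50.

Pesaran, M. H. and Xie, Y. (2021). How to detect network dependence in latent factor models? A bias-corrected CD test. arXiv:2109.00408, revised version.

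Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. \textit{Theory of Probability and Its Applications}, 5:302--305.
}

\end{document}
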